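# A $(1+\frac1k)$-approximation and the exact integrality gap for $k$EC with $k$ odd

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem $k$EC of finding a $k$-edge-connected spanning subgraph with the fewest edges in an undirected multigraph. For every odd $k$ we give a $(1+\frac1k)$-approximation algorithm and prove that the integrality gap of the cut relaxation is exactly $1+\frac1k$. More precisely, for odd $k$ the worst ratio on $n$ nodes is $1+\frac1k-\frac{2}{kn}$, and a multigraph of maximum degree $k+1$ attains it. For even $k$ we obtain the ratio $1+\frac{4}{3k}$, and $1+\frac1k$ if edges may be used repeatedly. For every $k\ge 4$ these results improve on the ratio of about $1+\frac{1.9}{k}$ due to Gabow and Gallagher. The main idea is to solve the relaxation for connectivity $k-1$ and let the rounding supply the missing unit of connectivity.

*Keywords:* minimum $k$-edge-connected subgraph problem, approximation algorithm, integrality gap, extreme points, multigraphs

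## 1. Introduction

Let $G=(V,E)$ be an unweighted $k$-edge-connected multigraph with $n$ nodes. The *minimum size $k$-edge-connected spanning subgraph problem*, written $kEC(G)$, asks for a smallest set $J\subseteq E$ with at least $k$ edges in every cut. Parallel edges are distinct elements of $E$, and each may be chosen once. This is the basic model of a network that must withstand $k-1$ link failures.

Boyd, Fu and Sun [1] studied the case $k=2$ through two linked questions. What is the worst ratio between the optimum and its linear programming (LP) relaxation, and can an algorithm achieve that ratio? They computed the worst ratio over simple graphs for each $n\le 10$ and found it always attained at maximum degree 3. This led them to suggest that such graphs are extremal in general.

We answer both questions for every odd $k$, on all multigraphs. We also prove the counterpart of their suggestion: for odd $k$ and every $n$, maximum degree $k+1$ suffices for the worst case.

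The algorithm in [1] pays $n-1$ for a spanning tree and bounds the other edges by a fractional circulation. Our bound also has the form $n-1$ plus a fractional value, but the $n-1$ is spent differently. We take an optimal extreme point of the LP for connectivity $k-1$ and round it up. Every cut containing a fractional edge then has at least $k$ edges, and a forest repairs the other cuts. The rounding and the forest can each cost about $n$. We prove that, when $k-1$ is even, they cost at most $n-1$ *together*. Lowering the connectivity to $k-1$ saves at least $\frac n2$, so the net loss is at most $\frac n2-1$.

In Section 2 we prove the required theorem on extreme points. In Section 3 we derive the $(1+\frac1k)$-approximation for odd $k$. In Section 4 we apply the theorem twice to obtain a $(1+\frac4{3k})$-approximation for even $k$. Section 5 gives the ratio $1+\frac1k$ for all $k$ when edges may be repeated. In Section 6 we show that the bound for odd $k$ is exact for every $n$. We do not determine the gap for even $k$, and for $k=2$ our bounds are weaker than known ones.

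### 1.1. Literature review on $kEC(G)$

For $k=2$, the integrality gap is at least $\frac87$ by [1] and at most $\frac43$ by Sebő and Vygen [2]. For $k=3$, Gabow [3] gave a $\frac32$-approximation on multigraphs, and Gubbala and Raghavachari [4] gave a $\frac43$-approximation. Our ratio for $k=3$ equals the latter and holds against the LP.

For general $k$, Cheriyan and Thurimella [5] obtained $1+\frac{2}{k+1}$ on simple graphs, and $1+\frac1k$ for node connectivity. Their node connectivity algorithm adds a forest to a smallest subgraph of minimum degree $k-1$. Ours follows the same outline, with the cut LP in place of the degree constraints.

On multigraphs, Gabow, Goemans, Tardos and Williamson [6] showed that rounding up an optimal extreme point has ratio $1+\frac2k$ for even $k$ and $1+\frac3k$ for odd $k>1$, and that both analyses are tight. They reached $1+\frac2k$ for all $k$ by iterated rounding. They also proved that, for some constant $c>0$ and every $k\geq 2$, achieving $1+\frac ck$ is NP-hard. Gabow and Gallagher [7] improved the multigraph ratio to $1+\frac{21}{11k}$, and to about $1+\frac{1.89}{k}$ for even $k$. To our knowledge these were the best bounds for general $k$ (see [8]). On simple graphs they obtained $1+\frac1{2k}+O(\frac1{k^2})$. For directed graphs, Laekhanukit, Oveis Gharan and Singh [9] obtained $1+\frac1k$ by sampling arborescences.

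Recent work allows a small loss of connectivity. For even $k$ and arbitrary costs, Kumar and Swamy [8] and Nutov [10] find a $(k-2)$-edge-connected subgraph costing at most the LP value for $k$. For unit costs, [8] also obtains connectivity $k-1$ with ratio $1+\frac{4}{3k}$. We obtain that ratio with no loss of connectivity. It is conjectured that connectivity $k-1$ can always be reached within the LP value, and Fu, Klein and Koh [11] proved this for $k=3$. Corollary 2 below proves it for unit costs and every even $k$.

### 1.2. Notation and background

All graphs are loopless multigraphs with $n\ge2$. For $S\subseteq V$, let $\delta(S)$ be the set of edges with exactly one end in $S$, and put $\delta_J(S)=\delta(S)\cap J$. We write $x(J)=\sum_{e\in J}x_e$. For an integer $h\ge0$, let

$$P_h(G)=\{x\in[0,1]^E:\ x(\delta(S))\ge h\ \text{ for all }\emptyset\ne S\subsetneq V\},$$

and let $LP_h(G)$ be the minimum of $x(E)$ over $P_h(G)$. An optimal extreme point can be found in polynomial time [12].

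Let $OPT_k(G)$ be the optimal value of $kEC(G)$. Let $\alpha_k(n)$ be the supremum of $OPT_k(G)/LP_k(G)$ over $k$-edge-connected multigraphs with $n$ nodes. The *integrality gap* is $\alpha_k=\sup_n\alpha_k(n)$.

Summing the constraints of the single nodes gives

$$LP_k(G)\ge \frac{kn}{2}. \tag{1}$$

Scaling a point of $P_k(G)$ and using (1) gives, for $0\le h\le k$,

$$LP_h(G)\le \frac hk\,LP_k(G)\le LP_k(G)-\frac{(k-h)n}{2}. \tag{2}$$

Sets $S,T$ *overlap* if $S\cap T$, $S\setminus T$ and $T\setminus S$ are nonempty. They *cross* if, in addition, $S\cup T\neq V$. A family is *laminar* if no two members overlap. The *support* of $x$ is $\{e:x_e>0\}$. For $x\in P_h(G)$ with $h\geq1$, a set $S$ is *tight* if $x(\delta(S))=h$. The next two lemmas are standard.

**Lemma 1.** *If tight sets $S$ and $T$ cross, then $S\cap T$, $S\cup T$, $S\setminus T$ and $T\setminus S$ are tight, and no edge of the support joins $S\setminus T$ to $T\setminus S$.*

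*Proof.* Let $D$ be the set of edges between $S\setminus T$ and $T\setminus S$. Then

$$2h=x(\delta(S))+x(\delta(T))=x(\delta(S\cap T))+x(\delta(S\cup T))+2x(D)\ge 2h+2x(D).$$

Thus $x(D)=0$, and $S\cap T$ and $S\cup T$ are tight. For the differences, apply this to $S$ and $V\setminus T$. □

Given $J\subseteq E$ and an integer $j$, call two nodes equivalent if every cut separating them has at least $j$ edges of $J$. The equivalence classes are the *$j$-classes* of $J$. They can be found by maximum flow computations.

**Lemma 2.** *Let $G$ be $k$-edge-connected, and let $(V,J)$ be a $(k-1)$-edge-connected subgraph whose number of $k$-classes is $q$. In polynomial time we can make it $k$-edge-connected by adding at most $q-1$ edges of $E\setminus J$.*

*Proof.* Contract each $k$-class in $(V,E\setminus J)$ and add a maximal forest of the resulting graph. This uses at most $q-1$ edges. If $|\delta_J(S)|=k-1$, then $S$ is a union of classes and $\delta(S)$ contains an edge of $E\setminus J$. The forest connects the classes at the ends of this edge, so it has an edge in $\delta(S)$. □

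## 2. Using connectivity classes to bound the support of an extreme point

In this section we prove the following theorem.

**Theorem 1.** *Let $h\ge0$ be even and let $x$ be an extreme point of $P_h(G)$. Let $J$ be its support, and let $q$ be the number of $(h+1)$-classes of $J$. Then*

$$|J|+q\le x(E)+n.$$

Without the term $q$, this is in essence the estimate behind the ratio $1+\frac2k$ in [6], where the importance of parity already appears. The term $q$ is what will pay for the forest of Lemma 2. To gain it, we carry out the count inside each class separately.

For $h=0$ the point $x$ is integral and the theorem is immediate, so assume $h\ge2$. Let

$$I=\{e:x_e=1\},\qquad F=\{e:0<x_e<1\}.$$

Call a set $S$ *solid* if it is tight and $\delta_F(S)=\emptyset$. For every nonempty proper subset $S$ of $V$,

$$|\delta_J(S)|=x(\delta(S))+\sum_{e\in\delta_F(S)}(1-x_e)\ge h,$$

with equality exactly when $S$ is solid. Hence two nodes lie in the same $(h+1)$-class if and only if no solid set separates them. In particular, each edge of $F$ has both ends in one class.

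Fix a class $U$ and a node $r\in U$. Let $F_U$ be the set of edges of $F$ inside $U$. For $A\subseteq U$, let $\chi(A)\in\mathbb R^{F_U}$ be the incidence vector of $\delta_F(A)$, and let $\sigma(A)=x(\delta_F(A))$. We write $\sigma(v)$ for $\sigma(\{v\})$. Define

$$\mathcal T=\{S\cap U:\ S\text{ is tight},\ r\notin S,\ S\cap U\ne\emptyset\}.$$

A tight cut may contain fractional edges from several classes. We first show that the contribution of $U$ alone is an integer of known parity.

**Lemma 3.** *For every $A\in\mathcal T$, the number $\sigma(A)$ is an integer, and*

$$\sigma(A)\equiv\sum_{v\in A}|\delta_I(v)|\pmod 2.$$

*Proof.* We first partition $V\setminus U$ into solid sets. No solid set splits $U$, and the complement of a solid set is solid. So every node outside $U$ lies in a solid set disjoint from $U$. Choose a family $\mathcal Z$ of such sets that covers $V\setminus U$ and minimizes $\sum_{Z\in\mathcal Z}|Z|$.

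Suppose distinct members $Z,Z'$ meet. By minimality neither contains the other. Both avoid $U$, so they cross, and $Z\setminus Z'$ is tight by Lemma 1. It is solid because $\delta(Z\setminus Z')\subseteq\delta(Z)\cup\delta(Z')$. Replacing $Z$ by $Z\setminus Z'$ contradicts minimality. Thus $\mathcal Z$ is a partition of $V\setminus U$.

Now let $S$ be a maximal tight set with $S\cap U=A$. Suppose some $Z\in\mathcal Z$ meets $S$ and is not contained in $S$. Then $S$ and $Z$ cross, since $A\subseteq S\setminus Z$ and $r\notin S\cup Z$. So $S\cup Z$ is tight, contradicting maximality. It follows that

$$S=A\cup Z_1\cup\dots\cup Z_t$$

for some members $Z_1,\dots,Z_t$ of $\mathcal Z$.

No edge of $F$ leaves any $Z_i$, so $\delta_F(S)=\delta_F(A)$. Therefore $\sigma(A)=h-|\delta_I(S)|$ is an integer. Finally,

$$|\delta_I(S)|\equiv\sum_{v\in A}|\delta_I(v)|+\sum_{i=1}^t|\delta_I(Z_i)|=\sum_{v\in A}|\delta_I(v)|+th\pmod 2.$$

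Since $h$ is even, the lemma follows. □

Next we apply the usual uncrossing argument (see Jain [13]) to $\mathcal T$.

**Lemma 4.** *There is a laminar family $\mathcal L\subseteq\mathcal T$ such that the vectors $\chi(A)$, $A\in\mathcal L$, form a basis of $\mathbb R^{F_U}$.*

*Proof.* Let $w\in\mathbb R^{F_U}$ be orthogonal to $\chi(A)$ for every $A\in\mathcal T$, and extend $w$ by zeros to $E$. Then $w(\delta(S))=0$ for every tight set $S$ avoiding $r$, and hence for every tight set. So $x\pm\varepsilon w\in P_h(G)$ for small $\varepsilon>0$. Since $x$ is extreme, $w=0$. Thus the vectors of $\mathcal T$ span $\mathbb R^{F_U}$.

If $A,B\in\mathcal T$ overlap, the tight sets defining them overlap and avoid $r$, so they cross. By Lemma 1, both $A\cap B$ and $A\cup B$ belong to $\mathcal T$, and

$$\chi(A)+\chi(B)=\chi(A\cap B)+\chi(A\cup B). \tag{3}$$

Let $\mathcal M$ be a maximal laminar subfamily of $\mathcal T$, and suppose its vectors do not span $\mathbb R^{F_U}$. Among the sets $A\in\mathcal T$ with $\chi(A)$ outside their span, choose one overlapping the fewest members of $\mathcal M$. By maximality, $A$ overlaps some $B\in\mathcal M$. By (3), at least one of $\chi(A\cap B)$ and $\chi(A\cup B)$ is outside the span.

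Each $C\in\mathcal M$ is contained in $B$, contains $B$, or is disjoint from $B$. In each case, if $C$ overlaps $A\cap B$ or $A\cup B$, then it overlaps $A$. Moreover, $B$ overlaps $A$ but overlaps neither $A\cap B$ nor $A\cup B$. This contradicts the choice of $A$. Hence $\mathcal M$ spans, and we take for $\mathcal L$ a subfamily giving a basis. □

**Lemma 5.** $|F_U|-x(F_U)\le|U|-1$.

*Proof.* Let $\mathcal L$ be as in Lemma 4, so that $|\mathcal L|=|F_U|$. For $A\in\mathcal L$ we have $\chi(A)\ne0$, so $\sigma(A)$ is a positive integer by Lemma 3. Put $\mu(A)=\min\{\sigma(A),2\}$. Let $\ell(A)$ be the number of members of $\mathcal L$ contained in $A$, including $A$. We prove by induction on $|A|$ that

$$\sum_{v\in A}\bigl(2+\sigma(v)\bigr)\ge 2\ell(A)+\mu(A)\qquad\text{for all }A\in\mathcal L. \tag{4}$$

Let $A_1,\dots,A_c$ be the maximal members of $\mathcal L$ properly contained in $A$, where possibly $c=0$. Let $W=A\setminus\bigcup_iA_i$. Since $\ell(A)=1+\sum_i\ell(A_i)$, the induction hypothesis reduces (4) to

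$$\sum_{i=1}^c\mu(A_i)+\sum_{v\in W}\bigl(2+\sigma(v)\bigr)\ge2+\mu(A). \tag{5}$$

**Case (a): $W\ne\emptyset$.** Every edge leaving $A$ leaves some $A_i$ or has an end in $W$. So $\sigma(A)\le\sum_i\sigma(A_i)+\sum_{v\in W}\sigma(v)$. The function $t\mapsto\min\{t,2\}$ is nondecreasing and subadditive for $t\geq0$, and therefore

$$\mu(A)\le\sum_i\mu(A_i)+\sum_{v\in W}\sigma(v).$$

Adding $2\le 2|W|$ gives (5).

**Case (b): $W=\emptyset$.** Here $c\ge2$. Let $D$ be the set of edges of $F$ joining two different sets $A_i$, and let $\mathbf 1_D$ be its incidence vector. Then

$$\sum_i\chi(A_i)=\chi(A)+2\cdot\mathbf 1_D. \tag{6}$$

Linear independence gives $D\neq\emptyset$. The sets $A_i$ partition $A$, so Lemma 3 shows that $2x(D)=\sum_i\sigma(A_i)-\sigma(A)$ is an even integer. Hence $x(D)\ge1$.

If $\sigma(A_i)\le2$ for all $i$, then $\sum_i\mu(A_i)=\sigma(A)+2x(D)\ge\mu(A)+2$, which is (5).

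Otherwise we may assume $\sigma(A_1)\ge3$. Then $\sum_i\mu(A_i)\ge4\ge\mu(A)+2$, unless $c=2$ and $\sigma(A_2)=1$. In that remaining situation, $D\subseteq\delta_F(A_2)$ and $x(D)\ge1=\sigma(A_2)$ force $D=\delta_F(A_2)$. Now (6) reads $\chi(A_1)=\chi(A)+\chi(A_2)$, contradicting independence. This proves (5), and hence (4).

The maximal members of $\mathcal L$ are disjoint and avoid $r$. Summing (4) over them gives

$$2|F_U|=2|\mathcal L|\le\sum_{v\in U\setminus\{r\}}\bigl(2+\sigma(v)\bigr)\le2(|U|-1)+2x(F_U).\qquad\square$$

*Proof of Theorem 1.* The sets $F_U$ partition $F$. Summing Lemma 5 over the $q$ classes gives

$$|J|-x(E)=|F|-x(F)\le\sum_U(|U|-1)=n-q.\qquad\square$$

## 3. A $(1+\frac1k)$-approximation algorithm for $kEC(G)$ for odd $k$

In this section we combine Theorem 1 with Lemma 2. The algorithm is deterministic and solves one LP.

**Algorithm Odd$(G,k)$:**

*Input:* An odd integer $k\geq1$ and a $k$-edge-connected multigraph $G=(V,E)$.

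*Output:* A $k$-edge-connected spanning subgraph $H=(V,J)$ of $G$.

1. Find an extreme point $x$ of $P_{k-1}(G)$ minimizing $x(E)$. Let $J_0$ be its support.
2. Contract the $k$-classes of $J_0$ in $(V,E\setminus J_0)$, and find a maximal forest $J_1$ of the resulting graph.
3. Return $H=(V,J)$ with $J=J_0\cup J_1$.

**Theorem 2.** *For odd $k$, Algorithm Odd runs in polynomial time and returns a $k$-edge-connected spanning subgraph with*

$$|J|\le LP_{k-1}(G)+n-1\le LP_k(G)+\frac n2-1.$$

*Proof.* The graph $(V,J_0)$ is $(k-1)$-edge-connected, since $x\le1$. Let $q$ be its number of $k$-classes. By Lemma 2, $H$ is $k$-edge-connected and $|J_1|\le q-1$. Since $k-1$ is even, Theorem 1 gives $|J_0|\le LP_{k-1}(G)+n-q$. Adding these bounds proves the first inequality. The second follows from (2). □

By (1) we have $\frac n2\le\frac1kLP_k(G)$, which gives the approximation ratio.

**Corollary 1.** *For odd $k$, Algorithm Odd returns at most $(1+\frac1k)LP_k(G)-1$ edges. In particular, it is a $(1+\frac1k)$-approximation algorithm for $kEC(G)$ on multigraphs.*

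For even $k$ we can run Odd$(G,k-1)$. It returns at most $LP_{k-2}(G)+n-1$ edges, so (2) gives the following.

**Corollary 2.** *Let $k\geq2$ be even and let $G$ be $k$-edge-connected. In polynomial time we can find a $(k-1)$-edge-connected spanning subgraph with at most $LP_k(G)-1$ edges.*

Theorem 1 holds for every extreme point, so for odd $k$ Step 1 can be varied in two ways.

- Given obliged edges $\Omega$ as in [1], optimize over the face where $x_e=1$ for $e\in\Omega$. The output contains $\Omega$ and has at most $x(E)+n-1$ edges.
- Given costs $c_e\in[1,M]$, minimize $cx$. The output costs at most $cx+M(n-1)$. By the arguments for (1) and (2), this is at most $1+\frac{2M-1}{k}$ times the minimum cost over $P_k(G)$.

## 4. A $(1+\frac4{3k})$-approximation algorithm for $kEC(G)$ for even $k$

For even $k$ we use Theorem 1 twice. The first use gives a sparse $k$-edge-connected graph. The second, through Corollary 2, gives a $(k-1)$-edge-connected subgraph of it. We then restore only part of the difference between them.

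The last step rests on the half-integral rounding theorem of Cheriyan, Jordán and Ravi [14]. We include a proof of the form we need, using the top-down colouring of Iglesias and Ravi [15].

**Lemma 6.** *Let $\mathcal C$ be a laminar family on $V$, and let $R$ be an edge set with $|\delta_R(S)|\ge2$ for all $S\in\mathcal C$. In polynomial time we can find $R'\subseteq R$ with $|R'|\le\frac23|R|$ and $\delta_{R'}(S)\ne\emptyset$ for all $S\in\mathcal C$.*

*Proof.* For $e\in R$, let $\mathrm{top}(e)$ be the smallest member of $\mathcal C\cup\{V\}$ containing both ends of $e$. We colour $R$ with three colours, in nonincreasing order of $|\mathrm{top}(e)|$. A set $S$ *sees* the colours already used on $\delta_R(S)$.

Consider the next edge $e=uv$. The members $S$ with $e\in\delta(S)$ form two chains, one of sets containing $u$ and one of sets containing $v$. All are proper subsets of $\mathrm{top}(e)$.

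Let $S\subset S'$ belong to the same chain, and let $f\in\delta_R(S)$ be already coloured. Then $f\in\delta(S')$, since otherwise $|\mathrm{top}(f)|\le|S'|<|\mathrm{top}(e)|$. So $S'$ sees every colour that $S$ sees. Consequently, the sets in one chain that see exactly one colour all see the same colour. Forbid this colour for $e$. The two chains forbid at most two colours, and we give $e$ a remaining one.

For every $S\in\mathcal C$, the first two edges of $\delta_R(S)$ receive different colours. Deleting a largest colour class therefore leaves a suitable $R'$. □

**Algorithm Even$(G,k)$:**

*Input:* An even integer $k\ge2$ and a $k$-edge-connected multigraph $G=(V,E)$.

*Output:* A $k$-edge-connected spanning subgraph $H=(V,J)$ of $G$.

1. Find an extreme point $x$ of $P_k(G)$ minimizing $x(E)$. Let $K$ be its support, and let $G'=(V,K)$.
2. Run Odd$(G',k-1)$ to obtain $(V,B)$.
3. Let $\Omega$ be the set of edges of $K\setminus B$ joining different $(k+1)$-classes of $K$. Put $B'=B\cup\Omega$ and $R=K\setminus B'$.
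4. Fix a node $r$. Apply Lemma 6 to $R$ and $\mathcal C=\{S\subseteq V\setminus\{r\}:|\delta_{B'}(S)|=k-1\}$ to obtain $R'$.
5. Return $H=(V,J)$ with $J=B'\cup R'$.

The edges of $\Omega$ lie in $k$-edge cuts of $G'$, so they are obliged in every solution inside $G'$.

**Theorem 3.** *For even $k\geq2$, Algorithm Even runs in polynomial time and returns a $k$-edge-connected spanning subgraph with*

$$|J|\le LP_k(G)+\frac{2n}{3}-1.$$

*Proof.* The graph $G'$ is $k$-edge-connected, and $LP_k(G')=LP_k(G)$. Let $q$ be its number of $(k+1)$-classes. Theorem 1 and Corollary 2 give

$$|K|\le LP_k(G)+n-q,\qquad |B|\le LP_k(G)-1. \tag{7}$$

We claim that $\Omega$ is a forest after these classes are contracted. Suppose it contains a cycle, and let $e$ be an edge of that cycle. Some cut $\delta_K(S)$ of size $k$ separates the ends of $e$. The set $S$ is a union of classes, so this cut contains a second edge of the cycle. Then $|\delta_B(S)|\le k-2$, a contradiction. Thus $|\Omega|\le q-1$, and

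$$|B'|\le LP_k(G)+q-2. \tag{8}$$

Next we check the hypotheses of Lemma 6. If $S,T\in\mathcal C$ overlap, then they cross. Applying Lemma 1 to the incidence vector of $B'$, with $h=k-1$, gives

$$k-1=|\delta_{B'}(S)|\equiv|\delta_{B'}(S\cap T)|+|\delta_{B'}(S\setminus T)|=2(k-1)\pmod2.$$

This is impossible for even $k$, so $\mathcal C$ is laminar. Its members define minimum cuts of $(V,B')$ and can be listed in polynomial time [12].

Let $S\in\mathcal C$. If $|\delta_K(S)|=k$, then every edge of $\delta_K(S)$ joins different classes and so belongs to $B'$. This contradicts $|\delta_{B'}(S)|=k-1$. Hence $|\delta_K(S)|\ge k+1$ and $|\delta_R(S)|\ge2$.

Lemma 6 therefore applies. The set $R'$ meets every cut with only $k-1$ edges of $B'$, so $H$ is $k$-edge-connected. By (7) and (8),

$$|J|\le|B'|+\frac23\bigl(|K|-|B'|\bigr)=\frac13|B'|+\frac23|K|\le LP_k(G)+\frac{2n-q-2}{3}.$$

Since $q\ge1$, the theorem follows. □

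Together with (1), this gives the following.

**Corollary 3.** *For even $k\geq2$, Algorithm Even is a $(1+\frac4{3k})$-approximation algorithm for $kEC(G)$ on multigraphs, and $\alpha_k\le1+\frac4{3k}$.*

## 5. The problem with repeated edges

In this section $G$ is any connected graph, and a solution may use any number of copies of an edge, each at unit cost. Let $LP^\infty_k(G)$ be the value of the relaxation without the constraints $x_e\le1$. For even $k$ we can now finish with a parity correction, as in Wolsey's analysis of Christofides' algorithm [16].

For $T\subseteq V$ of even size, a *$T$-join* is an edge set whose nodes of odd degree are exactly those of $T$. We use the following theorem of Edmonds and Johnson [17]. If $z\ge0$ and $z(\delta(S))\ge1$ whenever $|S\cap T|$ is odd, then a minimum $T$-join has at most $z(E)$ edges. It can be found in polynomial time.

**Theorem 4.** *Suppose edges may be repeated. For every $k\ge1$ and every connected $G$, we can find a $k$-edge-connected spanning multi-subgraph with at most $(1+\frac1k)LP_k^\infty(G)-1$ edges, in time polynomial in $k$ and the size of $G$.*

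*Proof.* Replace each edge by $k$ parallel copies to obtain $G^*$. An optimal solution $x$ for $LP_k^\infty(G)$ has $x_e\le k$ for all $e$, so $LP_k(G^*)=LP^\infty_k(G)$. For odd $k$, apply Corollary 1 to $G^*$.

For even $k$, Corollary 2 gives a $(k-1)$-edge-connected subgraph $(V,B)$ of $G^*$ with $|B|\le LP^\infty_k(G)-1$. Let $T$ be its set of nodes of odd degree. Taking $z=x/k$ shows that $G$ has a $T$-join with at most $\frac1kLP_k^\infty(G)$ edges. Add a new copy of each of these edges to $B$. Every cut now has even size and at least $k-1$ edges, hence at least $k$ edges. □

## 6. The exact integrality gap for odd $k$

In this section we show that Theorem 2 is best possible for every odd $k$ and every $n$. The examples are the familiar cycles with parallel edges.

**Theorem 5.** *For every odd $k\ge1$ and every $n\ge2$,*

$$\alpha_k(n)=1+\frac1k-\frac{2}{kn},$$

*and a $(k+1)$-regular multigraph attains this value.*

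*Proof.* By Theorem 2 and (1), every $k$-edge-connected $G$ on $n$ nodes satisfies

$$\frac{OPT_k(G)}{LP_k(G)}\le1+\frac{n/2-1}{kn/2}=1+\frac1k-\frac2{kn}.$$

For $n=2$, equality holds for $k+1$ parallel edges.

For $n\ge3$, obtain $G$ from a cycle of length $n$ by replacing each edge with a bundle of $\frac{k+1}2$ parallel edges. Every cut contains at least two bundles, so $x_e=\frac{k}{k+1}$ is feasible. With (1), this gives $LP_k(G)=\frac{kn}2$.

Any two bundles form a cut of size $k+1$. Hence any two edges lie in a common cut of that size, and a solution can omit at most one edge. Thus $OPT_k(G)\geq\frac{(k+1)n}{2}-1$, which matches the upper bound. □

**Corollary 4.** *For every odd $k$, the integrality gap of $kEC$ on multigraphs is exactly $1+\frac1k$. It has the same value when restricted to multigraphs of maximum degree $k+1$.*
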